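# Nonstochastic Feedback on Partial Orders: Minimax Regret for Contextual Bandits, Semi-Bandits, and MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With delayed feedback, the regret of many nonstochastic bandit problems splits into a full-information cost of delay and a cost of bandit feedback. We study this separation when feedback travels along an arbitrary known partial order, a model that covers every fixed pattern of communication between agents. For contextual bandits with a large policy class, we determine the minimax regret on every order up to logarithmic factors. Against an oblivious adversary it is the full-information regret plus the bandit regret for realizable losses. Against an adaptive adversary it obeys a different formula, which can be larger by the square root of the number of actions. The adaptive formula is also minimax for combinatorial semi-bandits and for Markov decision processes (MDPs) with known transitions, and its upper bound extends to general feedback. The proofs rest on a theorem that tiles any partial order with periodic synchronization schedules, and on a way for an agent to cancel the cost of delay using its own scalar losses.

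## 1 Introduction

A recommender that runs on many servers does not have one delay per round. Each server learns the outcome of its own decisions at once. It hears about other decisions at the next synchronization, or after messages have crossed a network. What is known at each decision is described by a partial order, the happened-before relation of Lamport (1978). Ordinary delays are the special case in which each piece of feedback reaches everybody at the same time.

For that case, van der Hoeven et al. (2023) analyzed Follow The Regularized Leader (FTRL) in semi-bandits, linear bandits and MDPs. Their bounds have two leading terms: what the delays would cost under full information, and what bandit feedback would cost without delays. For $K$ arms and constant delay $\tau$, this gives the familiar rate $\sqrt{(K+\tau)T}$.

We ask whether this separation holds for all patterns of communication. The answer depends on the adversary. The rate $\sqrt{(K+\tau)T}$ is a special case of two different laws, which agree on delays and can differ polynomially on other orders.

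The setting is as follows. The rounds $[T]$, with $T\ge2$, carry a strict partial order $\prec$ such that $s\prec t$ implies $s<t$. The order is known in advance. The action of round $t$ may depend on its context (if any), on the contexts, actions and feedback of the rounds $s\prec t$, and on a shared random seed. Delays $\tau_1,\dots,\tau_T$ correspond to $s\prec t\iff s+\tau_s<t$.

An *oblivious* adversary fixes all losses and contexts in advance. An *adaptive* adversary chooses those of round $t$ after seeing the actions and feedback of rounds $1,\dots,t-1$, but not the seed. Regret always means pseudo-regret: the learner's expected total loss minus the smallest expected total loss of a fixed comparator.

Call $U\subseteq[T]$ **$m$-sparse** if $|\{s\in U:s\preceq t\}|\le m$ for every $t\in U$. Our characterizations depend on the order only through

$$\omega(m,h)=\text{the largest size of a union of $h$ sets that are $m$-sparse.}$$

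### 1.1 Contributions

**New analysis.** A *grid* is a schedule in which agents work in parallel and synchronize periodically. We show that every partial order can be tiled by grids, apart from a number of rounds bounded by two values of $\omega$. This is a black-box reduction from all orders to grids. On a grid, we modify FTRL so that against an oblivious adversary the synchronization period drops out of the delay term.

**Contextual bandits.** Consider $K$ actions and $N\ge KT$ policies, and let $\Lambda=\lceil\ln N\rceil$. Up to logarithmic factors in $K$ and $T$, the minimax regret on every order is

$$\max_{k\ge1}\frac{\omega(1,\Lambda k^2)+\omega(Kk,\Lambda k)}{k}\quad\text{(oblivious)},\qquad\quad \max_{k\ge1}\frac{\omega(K,\Lambda k^2)}{k}\quad\text{(adaptive)}.$$

The two oblivious terms are the full-information regret and the realizable bandit regret on the same order. So the separation holds on every order for oblivious adversaries. For adaptive adversaries it can fail by a factor $\sqrt K$.

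**Combinatorial semi-bandits and MDPs.** We determine the adaptive minimax regret on every order. For oblivious adversaries, we consider $M$ agents whose messages take at most $\tau$ steps. Treating them as one delayed learner gives a term of order $\sqrt{M\tau T}$. We replace it by the optimal $\sqrt{MT}$, plus a term logarithmic in $T$.

**Linear bandits and general feedback.** The same improvement holds for linear bandits. We also extend the adaptive upper bound to finite partial monitoring games, in terms of their decision-estimation coefficient.

### 1.2 Additional related work

**Delayed feedback.** Weinberger and Ordentlich (2002) treated full information. Additive bounds are known for multi-armed bandits (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020), linear bandits (Ito et al., 2020), contextual bandits (Levy et al., 2025), and MDPs with unknown transitions (Kulkarni et al., 2026).

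**Partial orders.** The closest model is that of Gatmiry and Schneider (2024), who study full information on temporal feedback graphs. For partial orders and two actions they determine the minimax regret up to a constant. The full-information part of Theorem 5 is a coarser form of their result, included for comparison. Woodworth et al. (2018) use such graphs in stochastic optimization. We know of no earlier characterization for contextual bandits, semi-bandits or MDPs on general orders.

**Distributed bandits.** Cesa-Bianchi et al. (2019) and Bar-On and Mansour (2019) study networks in which all agents face the same losses. Qiu et al. (2026) charge each agent the average loss of the network, so its own feedback does not reveal the loss it pays. Patel et al. (2023) use our objective for convex losses, with periodic synchronization and an adaptive adversary. They show that collaboration can help under bandit feedback.

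**Techniques.** The numbers $\omega(1,h)$ are those of Greene and Kleitman (1976). Ordering two elements by the size of the interval between them is an idea from Fox (2006) and Fox and Pham (2024). The plain version of our algorithm is mini-batching (Dekel et al., 2012). Identity (3) is the reward identity of unconstrained gradient descent (see McMahan and Orabona, 2014). Our hybrid regularizers follow van der Hoeven et al. (2023), and the realizable lower bound adapts the apple-tasting argument of Helmbold et al. (2000).

## 2 Preliminaries

**Sparse sets.** The $1$-sparse sets are the antichains. By Mirsky's theorem (1971), a partially ordered set with no chain of $h+1$ elements is a union of $h$ antichains.

An $m$-sparse set splits into $q$ parts in which every round has at most $(m-1)/q$ strict predecessors. To see this, process the rounds in time order and put each in the part containing the fewest of its predecessors. Hence

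$$\omega(qm,h)\le\omega(m,qh)\le q\,\omega(m,h).\tag{1}$$

With $k$ ranging over the positive integers, define

$$\mathsf F(m,\Lambda)=\max_k\frac{\omega(m,\Lambda k^2)}k,\qquad \mathsf X(m,\Lambda)=\max_k\frac{\omega(mk,\Lambda k)}k .$$

**Grids.** An **$(M,b,r)$-grid** is a set of $n=Mbr$ rounds divided into $r$ *phases*. Each phase is a disjoint union of $M$ chains of $b$ rounds, and $s\prec t$ whenever $s$ lies in an earlier phase than $t$. Further relations are allowed.

In an **$(M,\tau)$-system**, $M$ agents simultaneously play one round per time step. A round sees the earlier rounds of its agent and all rounds at least $\tau$ steps older. It may see other rounds from earlier steps, and these relations need not be known in advance. Cut time into blocks of $\tau$ steps. The odd blocks and the even blocks form two grids with $b=\tau$, and fewer than $M\tau$ rounds are left over.

**Linear losses.** In Sections 3–6 the learner plays points of a compact convex set $\mathcal W\subset\mathbb R^d$. Playing $w$ in round $t$ incurs and reveals a loss $y_t\in[-G,G]$ with conditional mean $\langle w,\ell_t\rangle$. An *estimation step at $w$* has the same mean loss and also returns a vector $\hat\ell_t$ with conditional mean $\ell_t$.

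**Additional notation.** We write $J=\lfloor\log_2T\rfloor+1$, $\|x\|_Q^2=x^\top Qx$, and $D_R$ for the Bregman divergence of $R$. Derivatives are taken within the affine hull of $\mathcal W$. The notation $\tilde O$ hides logarithmic factors.

## 3 Analysis

We first reduce every order to grids, and then design an algorithm for grids. The proofs are in Appendix A.

**Theorem 1.** *If $V\subseteq[T]$ contains no $(M,b,r)$-grid, then $|V|\le4J\big(\omega(1,br)+\omega(Mb,r)\big)$.*

Both terms correspond to real obstructions. A grid contains a chain of length $br$, so fewer than $br$ antichains cannot cover it. An $Mb$-sparse set meets a grid in fewer than $2Mb$ rounds, so $r/2$ such sets cannot cover it either. The theorem says that there are no other obstructions, up to a logarithm. Removing grids greedily gives the following reduction.

**Corollary 2.** *Fix a problem and a type of adversary, and suppose the regret of a single round is at most $C$. Suppose that for every integer $k\ge1$ some algorithm has regret at most $Cn/k$ on $(M_k,b_k,r_k)$-grids, where $n=M_kb_kr_k$. Then on every order some algorithm has regret at most*

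$$9CJ^2\max_k\frac{\omega(1,b_kr_k)+\omega(M_kb_k,r_k)}k .$$

On a grid, the natural algorithm updates FTRL once per phase. Its stability term is quadratic in the total loss of the phase, and this is the cost of delay. We now show how a single chain can earn a quadratic term of the opposite sign.

Fix a chain $t_1\prec\dots\prec t_b$, points $v,v'\in\mathcal W$, and $0\le\theta\le1/(16Gb)$. A **bet** draws independent uniform signs $\sigma_i$ and plays in round $t_i$ the point

$$\frac{v+v'}2+\Big(\frac{\sigma_i}4-4\theta\sum_{j<i}\sigma_jy_{t_j}\Big)(v-v').\tag{2}$$

The coefficient of $v-v'$ lies in $[-\frac12,\frac12]$, so this point is in $\mathcal W$. Put $x_i=\langle v-v',\ell_{t_i}\rangle$ and $L=\sum_i\ell_{t_i}$. If the losses are fixed in advance, then $\mathbb E[4\sigma_jy_{t_j}]=x_j$. The expected loss of the bet is therefore

$$\Big\langle\frac{v+v'}2,L\Big\rangle-\theta\sum_{j<i}x_jx_i=\Big\langle\frac{v+v'}2,L\Big\rangle-\frac\theta2\Big(\langle v-v',L\rangle^2-\sum_ix_i^2\Big).\tag{3}$$

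A bet estimates only one scalar per round, so its cost $\sum_ix_i^2$ is of full-information size. We draw $v-v'$ so that the negative square matches the local norm of FTRL.

Let $R$ be a convex regularizer. For each possible iterate $w$, let $\|\cdot\|_w^2$ be a positive semidefinite quadratic form. We use three conditions.

- **(C1)** $\|\ell_t\|_w^2\le\alpha^2$, and the conditional mean of $\|\hat\ell_t\|_w^2$ in an estimation step at $w$ is at most $\beta^2$.
- **(C2)** $\sup_{v\in\mathcal W}\{\langle w-v,L\rangle-D_R(v,w)\}\le\|L\|_w^2$ whenever $L$ is a sum of at most $2Mb$ estimates formed at $w$, with repetitions allowed.
- **(C3)** There are $\kappa\ge128GMb$ and a random pair $v,v'\in\mathcal W$ such that $\mathbb E\frac{v+v'}2=w$ and $\mathbb E\langle v-v',L\rangle^2=\kappa\|L\|_w^2$ for all $L$.

> **Algorithm 1: FTRL on an $(M,b,r)$-grid**
>
> In phase $j=1,\dots,r$, compute $w_j=\arg\min_{w\in\mathcal W}\langle w,\sum_{i<j}\hat L_i\rangle+R(w)$.
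>
> *Plain version.* Every round makes an estimation step at $w_j$. Let $\hat L_j$ be the sum of the estimates.
>
> *Betting version.* Each chain tosses a fair coin. On heads, all its rounds make estimation steps at $w_j$. On tails, it draws $v,v'$ as in (C3) and plays (2) with $\theta=8M/\kappa$. Let $\hat L_j$ be twice the sum of the estimates.

**Lemma 3.** *Under (C1) and (C2), the regret of the plain version against $u\in\mathcal W$ and an adaptive adversary is at most*

$$R(u)-R(w_1)+2n(Mb\,\alpha^2+\beta^2).$$

*Under (C1)–(C3), the regret of the betting version against an oblivious adversary is at most*

$$R(u)-R(w_1)+2n(M\alpha^2+\beta^2).$$

The first bound has the form obtained by van der Hoeven et al. (2023), with $nMb$ in the role of the total delay. The second removes the factor $b$. Adding a barrier to the regularizer provides (C2) and (C3).

**Corollary 4.** *Let $R=\phi/\eta+\Psi/\gamma$, where $\Psi$ is a $\nu$-self-concordant barrier for $\mathcal W$. Assume that:*

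- *$\phi$ is convex, varies by at most $\Delta$ on $\mathcal W$, and satisfies $\nabla^2\phi(v)\succeq\frac14\nabla^2\phi(w)$ whenever $\|v-w\|_{\nabla^2\Psi(w)}\le\frac12$;*
- *estimates formed at $w$ satisfy $\|\hat\ell_t\|_{\nabla^2\Psi(w)^{-1}}\le dG$, and $1/\gamma\ge256\,dGMb$;*
- *(C1) holds for $\|L\|_w^2=2L^\top\nabla^2R(w)^{-1}L$.*

*Then the regret of the betting version against an oblivious adversary is at most*

$$\frac\Delta\eta+\frac{\nu\ln T}\gamma+2n(M\alpha^2+\beta^2)+2G.$$

## 4 Contextual Bandits

The learner knows a class $\Pi$ of at most $N$ policies, each mapping contexts to $[K]$. In round $t$ it sees a context $x_t$, plays $A_t\in[K]$, and observes its loss $f_t(A_t)\in[0,1]$. It competes with the best policy. Under *full information* it observes all of $f_t$.

Losses are *realizable* if the contexts are fixed in advance, the $f_t$ are independent, and some $\pi^\star\in\Pi$ has $\pi^\star(x_t)\in\arg\min_a\mathbb Ef_t(a)$ for every $t$. Minimax regret refers to the worst class $\Pi$.

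**Theorem 5.** *Let $K\ge2$, $N\ge KT$ and $\Lambda=\lceil\ln N\rceil$. On every partial order, the minimax regret lies between $cZ/\ln(KT)$ and $CZ\ln^2T$, where $c,C>0$ are universal and $Z$ is as follows.*

| Model | $Z$ |
|---|---|
| Full information | $\mathsf F(1,\Lambda)$ |
| Bandit feedback, realizable losses | $\mathsf X(K,\Lambda)$ |
| Bandit feedback, oblivious adversary | $\mathsf F(1,\Lambda)+\mathsf X(K,\Lambda)$ |
| Bandit feedback, adaptive adversary | $\mathsf F(K,\Lambda)$ |

*The upper bounds hold for every $N\ge2$.*

The proof is in Appendix B. In all three bandit models, regret of order $1/k$ per round takes about $K\Lambda k^2$ rounds. The models differ in how these rounds must be arranged.

- Realizable losses need $\Lambda k$ phases of $Kk$ rounds.
- An oblivious adversary needs the same phases, each consisting of $K$ chains of length $k$ on which bets can be played.
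- An adaptive adversary needs $\Lambda k^2$ phases of $K$ rounds. It defeats bets by resetting an action's loss to $\frac12$ for every round that has already seen that loss.

The next table evaluates the theorem on three orders. Logarithmic factors are omitted and each entry is capped at $T$.

| Order | Oblivious | Adaptive |
|---|---|---|
| Constant delay $\tau$ | $\sqrt{\Lambda T(K+\tau)}$ | $\sqrt{\Lambda T(K+\tau)}$ |
| $M$ agents synchronizing every $\tau$ steps | $\sqrt{\Lambda T(K+M)}+\min\{\Lambda M\tau,\sqrt{\Lambda TKM}\}$ | $\sqrt{\Lambda T(K+M\min\{K,\tau\})}$ |
| $M$ agents on a path, one hop per step | $\sqrt{\Lambda T(K+M)}+(\Lambda^2M^2KT)^{1/3}$ | $\sqrt{\Lambda T(K+M\sqrt K)}$ |

In the second row, take $M=\tau=K$ and $T\ge\Lambda K^3$. Against an oblivious adversary, the agents match the regret $\sqrt{K\Lambda T}$ of one learner with immediate feedback. Against an adaptive adversary they suffer $K\sqrt{\Lambda T}$, which they could achieve without communicating.

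## 5 Combinatorial Bandits

Here the actions form a set $\mathcal A\subseteq\{0,1\}^K$ with $K\ge2$ and $\|a\|_1\le B\le K$. Losses lie in $[0,1]^K$, and the learner observes the losses of the coordinates it selects.

**Theorem 6.**

*(a) On every order, some algorithm has regret $\tilde O\big(B\,\mathsf F(\lceil K/B\rceil,1)\big)$ against adaptive adversaries. If $B\le K/2$, there is an action set on which every algorithm suffers $\Omega\big(B\,\mathsf F(\lceil K/B\rceil,1)\big)$.*

*(b) In an $(M,\tau)$-system with an oblivious adversary, some algorithm has regret*

$$O\Big(\sqrt{BT(K+BM)\ln K}+K^2BM\tau\ln T\Big).$$

Part (a) uses the plain version with an entropic regularizer, and part (b) uses Corollary 4. The proofs are in Appendix C.

For $B\le K/2$ and large $T$, the bound in (b) is optimal up to a logarithmic factor. Regret $\sqrt{BKT}$ is unavoidable without delay (Audibert et al., 2014). Regret $B\sqrt{MT}$ is unavoidable because each time step is an antichain: apply the full-information lower bound of Appendix B to two disjoint actions.

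## 6 Adversarial Markov Decision Processes

Each round is now an episode of an MDP with known transitions, $S$ states, $A\ge2$ actions and horizon $H\ge2$. The adversary chooses losses in $[0,1]^{HSA}$. The learner chooses a policy at the start of the episode, and observes its trajectory and the losses along it. Expected loss is linear in the occupancy measure of the policy (Zimin and Neu, 2013), so the proof of Theorem 6 applies here too.

**Theorem 7.**

*(a) On every order, some algorithm has regret $\tilde O\big(H\,\mathsf F(SA,1)\big)$ against adaptive adversaries. There is an MDP on which every algorithm suffers $\Omega\big(H\,\mathsf F(SA,1)\big)$.*

*(b) In an $(M,\tau)$-system with an oblivious adversary, some algorithm has regret*

$$O\Big(H\sqrt{T(SA+M)\ln(HSA)}+H^3S^2A^2M\tau\ln T\Big).$$

Thus up to $SA$ agents attain the single-learner rate against an oblivious adversary, for any fixed latency and large $T$. Against an adaptive adversary, agents that synchronize every $\tau$ steps have regret of order $H\sqrt{T(SA+M\min\{SA,\tau\})}$ for large $T$, up to logarithms.

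## 7 Linear Bandits and General Feedback

Let $\mathcal W\subset\mathbb R^K$ be a convex body in the Euclidean ball of radius $B$, with a $\nu$-self-concordant barrier. Losses satisfy $\|\ell_t\|_2\le1$, and the learner observes only the loss of the point it plays.

**Theorem 8.** *In an $(M,\tau)$-system with an oblivious adversary, some algorithm has regret*

$$O\Big(B\sqrt{MT}+BK\sqrt{\nu T\ln T}+\nu KBM\tau\ln T\Big).$$

Corollary 2 does not require linear losses. Consider a game with $N\ge2$ actions, finitely many outcomes and signals, and losses in $[0,1]$. If action $a$ meets an outcome drawn from $\mu$, write $\ell(a,\mu)$ for the mean loss and $P_{a,\mu}$ for the law of the signal.

Say that the game has *complexity at most $\Gamma$* if, for every $\bar\mu$ and $\lambda>0$, some distribution $p$ on actions satisfies

$$\mathbb E_{a\sim p}\big[\ell(a,\mu)-\ell(a^\star,\mu)-\lambda\,\mathrm{KL}(P_{a,\mu}\|P_{a,\bar\mu})\big]\le\Gamma/\lambda\qquad\text{for all }\mu,a^\star.\tag{4}$$

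This holds whenever the convexified decision-estimation coefficient of Foster et al. (2022) is at most $\Gamma/\lambda$ at every scale $\lambda$.

**Theorem 9.** *Let a game have complexity at most an integer $\Gamma\ge1$. On every order, some algorithm has regret $O\big(\mathsf F(\Gamma,\lceil\ln N\rceil)\ln^2T\big)$ against adaptive adversaries. For linear bandits with $N$ actions in $\mathbb R^K$ and losses in $[0,1]$, the bound holds with $\Gamma=K$.*

Both theorems are proved in Appendix D. The $K$-armed case of Lemma 10 shows that the dependence on $\Gamma$ is optimal on every order, up to logarithmic factors.

## 8 Future Work and Discussion

We characterized the regret of contextual bandits on every partial order for both kinds of adversary. For semi-bandits and MDPs we did so for adaptive adversaries.

The results have three main limits. First, Corollary 2 needs the order in advance, whereas algorithms for ordinary delays do not need the delays. Second, the lower bound $\mathsf X$ uses many contexts. We do not claim that it is tight for small policy classes, and our oblivious bounds in Theorems 6–8 cover only bounded latency. Third, we have not addressed the running time of the tiling, and Theorem 9 is proved by minimax duality. It would be interesting to find the price of not knowing the order, and to treat unknown transitions.

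## Appendix A. Deferred Proofs of Analysis (Section 3)

**Proof of Theorem 1.** For $s,t\in V$ let $I(s,t)=\{v\in V:s\preceq v\prec t\}$. Write $s\ll t$ if $I(s,t)$ contains $M$ disjoint chains of length $b$. This relation implies $s\prec t$. It is transitive, because $I(s,t)\subseteq I(s,t')$ for $t\prec t'$.

If $t_0\ll t_1\ll\dots\ll t_r$, then each set $I(t_{j-1},t_j)$ lies entirely before the next, and together they contain a grid. So there is no such chain, and Mirsky's theorem partitions $V$ into $r$ antichains of $\ll$.

If $t$ belongs to the part $V'$, put $\delta(t)=|\{s\in V':s\preceq t\}|$. Split each part according to $\lfloor\log_2\delta(t)\rfloor$. This gives at most $rJ$ *cells*.

In each cell, choose a maximal family of disjoint $\prec$-chains of length $2b$. By Mirsky's theorem, the uncovered rounds of a cell form a union of at most $2b$ antichains. The total number of uncovered rounds is thus at most $\omega(1,2brJ)$.

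We claim that the upper halves of the chains chosen in one cell form a $2Mb$-sparse set. Suppose the cell lies in $V'$ and has $2^j\le\delta<2^{j+1}$. Fix $t$ in one of the upper halves. Let $\mathcal C$ be the set of chosen chains of this cell whose upper half contains an element $\preceq t$. We count the pairs $(s,c)\in V'\times\mathcal C$ with $s\preceq\min c$ in two ways.

- Each $c$ occurs in $\delta(\min c)\ge2^j$ pairs.
- Each $s$ that occurs satisfies $s\prec t$, so there are fewer than $2^{j+1}$ such $s$. The lower halves of the chains paired with $s$ are disjoint chains of length $b$ in $I(s,t)$. Since $s\not\ll t$, there are fewer than $M$ of them.

Hence $|\mathcal C|<2M$, which proves the claim. The upper halves account for half of the covered rounds, so

$$|V|\le\omega(1,2brJ)+2\,\omega(2Mb,rJ).$$

Applying (1) finishes the proof. ∎

**Proof of Corollary 2.** Let $Z\ge1$ be the maximum in the statement. For $k=2^J,2^{J-1},\dots,2$, remove a maximal family of disjoint $(M_k,b_k,r_k)$-grids from the remaining rounds. Run an independent copy of the corresponding algorithm on each grid, and play arbitrarily elsewhere.

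Regrets against a fixed comparator add up. In the adaptive case, the adversary and the other copies together act as a randomized adaptive adversary for each copy, so its guarantee applies.

The grids with $k=2^J$ cost at most $CT/2^J\le C$. By Theorem 1, at most $4JZk$ rounds remain after level $k$. Those removed at level $k/2$, or left over when $k=2$, cost at most $2C/k$ per round. Their total is at most $8CJZ$. Summing over the $J$ levels gives $C+8CJ^2Z\le 9CJ^2Z$. ∎

**Proof of Lemma 3.** Let $\Phi_j$ be the objective minimized by $w_j$. First-order optimality gives $\Phi_j(v)\ge\Phi_j(w_j)+D_R(v,w_j)$. By (C2),

$$\min\Phi_{j+1}\ge\min\Phi_j+\langle w_j,\hat L_j\rangle-\|\hat L_j\|_{w_j}^2.$$

Summing over phases yields

$$\sum_j\langle w_j-u,\hat L_j\rangle\le R(u)-R(w_1)+\sum_j\|\hat L_j\|_{w_j}^2.\tag{5}$$

Fix a phase, condition on the earlier phases, and write $\|\cdot\|$ for $\|\cdot\|_{w_j}$.

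*Plain version.* The expectation of the left side of (5) is the regret. The errors $\hat\ell_t-\ell_t$ are martingale differences in time order. Therefore

$$\mathbb E\|\hat L_j\|^2\le2\,\mathbb E\Big\|\sum_t\ell_t\Big\|^2+2\sum_t\mathbb E\|\hat\ell_t-\ell_t\|^2\le2(Mb)^2\alpha^2+2Mb\beta^2.$$

Summing over the $r$ phases proves the first bound.

*Betting version.* Let $L_c$ be the total loss vector of chain $c$, and let $\zeta_c$ indicate heads. Then $\mathbb E\hat L_j=\sum_cL_c$. Given the coins, the errors are independent and centered. By Cauchy–Schwarz,

$$\mathbb E\|\hat L_j\|^2\le\mathbb E\Big\|2\sum_c\zeta_cL_c\Big\|^2+2Mb\beta^2\le2M\sum_c\|L_c\|^2+2Mb\beta^2.$$

Condition (C3) ensures $\theta\le1/(16Gb)$. Each chain bets with probability $\frac12$, and $\theta\kappa=8M$. By (3) and (C3), the expected loss of the phase is

$$\Big\langle w_j,\sum_cL_c\Big\rangle-2M\sum_c\Big(\|L_c\|^2-\sum_{t\in c}\|\ell_t\|^2\Big).$$

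Combine this with (5). The terms $\|L_c\|^2$ cancel, leaving at most $2Mb(M\alpha^2+\beta^2)$ per phase. ∎

**Proof of Corollary 4.** We use three properties of a $\nu$-self-concordant barrier at a relatively interior point $w$ (Nesterov and Nemirovskii, 1994, Chapter 2).

- If $\|v-w\|_{\nabla^2\Psi(w)}\le1$, then $v\in\mathcal W$.
- If $\|v-w\|_{\nabla^2\Psi(w)}\le\frac12$, then $\nabla^2\Psi(v)\succeq\frac14\nabla^2\Psi(w)$.
- For $u\in\mathcal W$, $\Psi(u+(w-u)/T)\le\Psi(w)+\nu\ln T$.

Put $Q=\nabla^2R(w)\succeq\nabla^2\Psi(w)/\gamma$ and $\rho=1/(2\sqrt\gamma)$. The ellipsoid $E=\{v:\|v-w\|_Q\le\rho\}$ lies in $\mathcal W$, and $\nabla^2R\succeq Q/4$ on it. For $v\in E$ this gives

$$\langle w-v,L\rangle-D_R(v,w)\le\|L\|_{Q^{-1}}\|v-w\|_Q-\tfrac18\|v-w\|_Q^2\le2\|L\|_{Q^{-1}}^2.$$

For $L$ as in (C2), we have $\|L\|_{Q^{-1}}\le2Mb\,dG\sqrt\gamma\le\rho/8$. The left side is then nonpositive on the boundary of $E$. It is concave in $v$ and vanishes at $w$, so it is nonpositive outside $E$. This proves (C2).

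Let $d'\le d$ be the dimension of $\mathcal W$, and let $z$ be a uniform unit vector in its tangent space. The pair $w\pm\rho Q^{-1/2}z$ satisfies (C3) with $\kappa=1/(2\gamma d')\ge128GMb$.

Finally, apply Lemma 3 to the comparator $u+(w_1-u)/T$. Its total loss is within $2G$ of that of $u$. ∎

## Appendix B. Deferred Proofs for Contextual Bandits (Section 4)

### Upper bounds in Theorem 5

Let $\mathcal W$ be the simplex over $\Pi$, with $\ell_t(\pi)=f_t(\pi(x_t))$ and $G=1$. Playing $w$ means following a policy drawn from $w$. Let $p_t$ be the resulting distribution on actions. We use the estimator of Auer et al. (2002),

$$\hat\ell_t(\pi)=\frac{f_t(A_t)\,\mathbb 1\{\pi(x_t)=A_t\}}{p_t(A_t)}.$$

Take $R(w)=\eta^{-1}\sum_\pi w(\pi)\ln w(\pi)$ and $\|L\|_w^2=\eta\operatorname{Var}_{\pi\sim w}L(\pi)$. Assume $\eta\le1/(64Mb)$. We check the three conditions.

- (C1) holds with $\alpha^2=\eta$ and $\beta^2=\eta K$, because $\mathbb E\sum_\pi w(\pi)\hat\ell_t(\pi)^2\le K$.
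- The supremum in (C2) equals $\eta^{-1}\ln\sum_\pi w(\pi)e^{-\eta(L(\pi)-\langle w,L\rangle)}$. Since $\hat\ell_t\ge0$ and $\langle w,\hat\ell_t\rangle\le1$, all exponents are at most $1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives (C2).
- Two independent policies drawn from $w$ satisfy (C3) with $\kappa=2/\eta$.

Now fix $k$ and set $\eta=1/(64Kk)$. Each bandit grid below has $n=K\Lambda k^2$ rounds, so $R(u)-R(w_1)\le64n/k$.

*Oblivious adversary.* Use the betting version on $(K,k,\Lambda k)$-grids. Lemma 3 bounds the regret by $65n/k$.

*Adaptive adversary.* Use the plain version on $(K,1,\Lambda k^2)$-grids. Lemma 3 gives the same bound.

*Full information.* Use the previous argument with $\hat\ell_t=\ell_t$ and with $K$ replaced by $1$.

*Realizable losses.* Use the plain version on $(Kk,1,\Lambda k)$-grids. Let $\bar L_j$ be the expected total loss vector of phase $j$. Given the earlier phases, $\mathbb E\|\hat L_j\|_{w_j}^2\le\|\bar L_j\|_{w_j}^2+Kk\beta^2$. Realizability gives $0\le\bar L_j(\pi)-\bar L_j(\pi^\star)\le Kk$, and hence

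$$\|\bar L_j\|_{w_j}^2\le\tfrac1{64}\big(\langle w_j,\bar L_j\rangle-\bar L_j(\pi^\star)\big).$$

This is $\frac1{64}$ times the regret of the phase. Moving it to the left of (5) bounds the regret by $66n/k$.

In each case Corollary 2 gives the stated bound. ∎

### Lower bounds in Theorem 5

Let $g=\lfloor\ln N/\ln(KT)\rfloor\ge1$. By (1), replacing $\Lambda$ by $g$ decreases $\mathsf F$ and $\mathsf X$ by at most a factor $O(\ln(KT))$.

Fix a maximizing $k$, which we may take to be at most $T$, and disjoint sparse sets attaining the relevant value of $\omega$. Call these sets *layers*. Divide them into $g$ groups with equally many layers.

Each group receives its own contexts, at most $KT$ policies on those contexts, and its own independent random variables. The class $\Pi$ is the product of these classes. Unused rounds receive a dummy context and zero losses. Regret adds over groups. It therefore suffices to fix the random variables of the other groups and prove expected regret $\Omega(|U|/k)$ on the union $U$ of one group.

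*Full information.* The group consists of antichains $U_1,\dots,U_{k^2}$. It has one context and two policies, which play actions $1$ and $2$. Draw independent uniform signs $\xi_j$. On $U_j$, these two actions have losses $(1\pm\xi_j)/2$ and all other actions have loss $\frac12$.

No round of $U_j$ sees $\xi_j$, so the learner's expected loss is $|U|/2$. By the Khintchine and Cauchy–Schwarz inequalities, the expected regret is

$$\frac12\,\mathbb E\Big|\sum_j\xi_j|U_j|\Big|\ge\frac1{2\sqrt2}\Big(\sum_j|U_j|^2\Big)^{1/2}\ge\frac{|U|}{2\sqrt2\,k}.$$

*Realizable losses.* The group consists of $k$ layers, each $Kk$-sparse. Discard every round $s$ for which more than $2Kk$ rounds $t$ of its layer satisfy $t\succeq s$. Counting comparable pairs shows that at least half of each layer remains. Call the remaining layers $U'_1,\dots,U'_k$ and their union $U'$. Use context $j$ on $U'_j$.

In the *null* environment, action $1$ has loss $\frac12$ and every other action has loss $1$. Environment $(j,a)$, for $a\ne1$, differs only in that action $a$ has loss $0$ in context $j$. These $1+(K-1)k\le KT$ environments are deterministic. Their pointwise optimal policies form the class.

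Let $e=\sum_{s\in U'}\mathbb P_0(A_s\ne1)$, where $\mathbb P_0$ refers to the null environment. The regret there is $e/2$.

Now run the null environment and $(j,a)$ with the same seed, and let $t\in U'_j$. If no round $s\preceq t$ of $U'_j$ plays $a$ in the null run, then the two runs agree on $\{s:s\preceq t\}$, by transitivity. Therefore

$$\mathbb P_{j,a}(A_t=a)\le\sum_{s\in U'_j,\;s\preceq t}\mathbb P_0(A_s=a).$$

In environment $(j,a)$, no round has negative regret, and each $t\in U'_j$ with $A_t\ne a$ costs at least $\frac12$. The average regret over $(j,a)$ is thus at least

$$\frac1{2k}\Big(|U'|-\frac{2Kk}{K-1}\,e\Big)\ge\frac{|U'|}{2k}-2e.$$

Choose the null environment with probability $\frac45$, and a uniform $(j,a)$ otherwise. The terms in $e$ cancel, and the expected regret is at least $|U'|/(10k)\ge|U|/(20k)$.

*Oblivious adversary.* Both constructions above are oblivious, so both lower bounds apply.

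*Adaptive adversary.* We prove a slightly more general statement, which also serves Appendix C. In the **$(S,B,A)$-problem** there are $S$ states, $B$ slots and $A\ge2$ arms. In round $t$ the learner selects an arm $A_{t,i}$ for every state–slot pair $i$. A state is then drawn uniformly and independently. The learner *plays* its $B$ selections for that state, paying and observing their losses.

**Lemma 10.** *Let $U$ be a union of $k^2$ sets that are $SA$-sparse. In the $(S,B,A)$-problem, an adaptive adversary can force regret at least $B|U|/(192k)$ on the rounds of $U$.*

*Proof.* Split $U$ into $4k^2$ disjoint layers $U_j$ in which every round has at most $(SA-1)/4$ strict predecessors. Put $\varepsilon=1/(24k)$. For each state–slot pair $i$, draw a uniform arm $a_i^\star$. Then draw independent Bernoulli variables $\xi_{i,j}(a)$ with means $\frac12-\varepsilon\mathbb 1\{a=a_i^\star\}$.

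Call $(i,a)$ *fresh* at $t\in U_j$ if no round $s\prec t$ of $U_j$ played it. Its loss at $t$ is $\xi_{i,j}(a)$ if it is fresh, and $\frac12$ otherwise.

If $(i,a)$ is fresh at $t$, then no predecessor of $t$ has observed $\xi_{i,j}(a)$. Flipping this variable leaves their actions and feedback unchanged, so it changes neither freshness nor $A_{t,i}$. Given $a^\star$, the events "$(i,a)$ is fresh" and "$(i,a)$ is fresh and $A_{t,i}=a$" are therefore independent of $\xi_{i,j}(a)$.

Let $E_{t,i}$ consist of $A_{t,i}$ and the arms $a$ for which $(i,a)$ is not fresh at $t$. The expected regret against $a^\star$ is then exactly

$$\frac\varepsilon S\sum_{t\in U}\sum_i\mathbb P(a_i^\star\notin E_{t,i}).$$

Fix $i$, and consider the modified law in which all $\xi_{i,j}(a)$ have mean $\frac12$. Under it, $a_i^\star$ is independent of $E_{t,i}$. Each predecessor visits the state of $i$ with probability $1/S$, so $\mathbb E|E_{t,i}|\le1+A/4\le3A/4$. Hence $a_i^\star\notin E_{t,i}$ with probability at least $\frac14$.

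The true law has KL divergence at most $4k^2\cdot4\varepsilon^2$ from the modified law. By Pinsker's inequality, their total variation distance is at most $\sqrt8\,k\varepsilon\le\frac18$. Every probability in the sum is thus at least $\frac18$. There are $SB$ pairs $i$, and averaging over $a^\star$ completes the proof. ∎

Apply the lemma to each group with $S=B=1$ and $A=K$, using one context and the $K$ constant policies. The losses of the other groups depend only on independent variables and on actions of $\prec$-predecessors, so the proof is unaffected. This completes the proof of Theorem 5. ∎

### The examples

In each example, $\omega(m,h)=\Theta(\min\{T,h\,\psi(m)\})$ for a function $\psi$. Substituting this into $\mathsf F$ and $\mathsf X$ gives the table.

*Constant delay:* $\psi(m)=m+\tau$. The last round of a set sees all but at most $\tau$ of the others. Conversely, any $m+\tau$ consecutive rounds are $m$-sparse.

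*Periodic synchronization:* $\psi(m)=M\min\{m,\tau\}+m$. An $m$-sparse set has at most $\min\{m,\tau\}$ rounds per agent in the last period it meets, and fewer than $m$ rounds before that period. For the converse, cut each period into time slabs of thickness $\Theta(m)$ and at most $m$ when $m\le\tau$. Otherwise use groups of $\max\{1,\lfloor m/(M\tau)\rfloor\}$ periods.

*Path:* $\psi(m)=M\sqrt m+m$. Divide the agents into intervals of at most $q=\min\{M,\lceil\sqrt m\rceil\}$ neighbors. Information crosses an interval within $q$ steps, so an $m$-sparse set has at most $q^2+m$ rounds in each interval. Conversely, time slabs of thickness $\max\{\lfloor\sqrt m\rfloor,\lfloor m/M\rfloor\}$ are $m$-sparse.

## Appendix C. Deferred Proofs for Semi-Bandits and MDPs (Sections 5 and 6)

Both problems have the same form. The set $\mathcal W\subseteq[0,1]^d$ is a polytope and $\ell_t\in[0,1]^d$. Playing $w$ produces a vector $z\in\{0,1\}^d$ with $\mathbb Ez=w$ and $\|z\|_1\le B$, and reveals the losses on the support of $z$.

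For semi-bandits, $\mathcal W$ is the convex hull of $\mathcal A$ and $d=K$. For MDPs, $\mathcal W$ is the set of step–state–action occupancy measures, $z$ indicates the trajectory, $d=HSA$ and $B=H$.

Ignore coordinates that vanish on all of $\mathcal W$. Set $G=B$ and

$$\hat\ell_t(i)=\frac{z(i)\ell_t(i)}{w(i)},\qquad\phi(w)=\sum_i\big(w(i)\ln w(i)-w(i)\big).$$

By Jensen's inequality, $\phi$ varies by at most $B\Lambda$ on $\mathcal W$, where now $\Lambda=\lceil\ln(ed)\rceil$. Moreover,

$$\sum_iw(i)\ell_t(i)^2\le B,\qquad\mathbb E\sum_iw(i)\hat\ell_t(i)^2\le d,\qquad\sum_iw(i)^2\hat\ell_t(i)^2\le B.\tag{6}$$

**Part (a), upper bound.** Take $R=\phi/\eta$ and $\|L\|_w^2=\eta\sum_iw(i)L(i)^2$. For $L\ge0$, the supremum in (C2) is at most

$$\frac1\eta\sum_iw(i)\big(e^{-\eta L(i)}-1+\eta L(i)\big)\le\|L\|_w^2.$$

By (6), (C1) holds with $\alpha^2=\eta B$ and $\beta^2=\eta d$.

Let $m=\lceil d/B\rceil$. On an $(m,1,\Lambda k^2)$-grid, the plain version with $\eta=1/(mk)$ has regret at most $5Bn/k$ by Lemma 3. Corollary 2 and (1) give regret $O\big(B\Lambda J^2\,\mathsf F(m,1)\big)$ on every order.

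**Part (a), lower bound.** The $(1,B,\lfloor K/B\rfloor)$-problem is a semi-bandit, and rounding $K/B$ changes $\mathsf F$ by at most a factor $2$.

The $(S,H-1,A)$-problem is an MDP whose first step leads to a uniform state that is then kept. A randomized policy can sample all its actions at the start of the episode. Lemma 10, with zero losses outside $U$, gives both lower bounds.

**Part (b).** Every convex body of dimension $d'$ has a $d'$-self-concordant barrier (Chewi, 2021). Let $\Psi$ be the sum of such a barrier for $\mathcal W$ and $-\sum_i\ln w(i)$, so that $\nu\le2d$.

If $\|v-w\|_{\nabla^2\Psi(w)}\le\frac12$, then $v(i)\le\frac32w(i)$ for all $i$. This gives the condition on $\nabla^2\phi$ in Corollary 4. Restricting to the affine hull can only decrease dual norms. So (6) gives

$$\|\hat\ell_t\|_{\nabla^2\Psi(w)^{-1}}\le\sqrt B,\qquad\alpha^2=2\eta B,\qquad\beta^2=2\eta d.$$

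Apply Corollary 4 with $1/\gamma=256\,dBM\tau$ to the two grids of the system. Including the leftover rounds, the regret is

$$O\Big(\frac{B\Lambda}\eta+\eta T(MB+d)+d^2BM\tau\ln T\Big).$$

Optimizing $\eta$ proves Theorems 6(b) and 7(b). ∎

## Appendix D. Deferred Proofs for Linear Bandits and General Feedback (Section 7)

**Proof of Theorem 8.** We use the estimation step of Abernethy et al. (2008). Draw a uniform unit vector $z$, play $w+\nabla^2\Psi(w)^{-1/2}z$, and set $\hat\ell_t=Ky_t\nabla^2\Psi(w)^{1/2}z$. This estimate is unbiased, and $\|\hat\ell_t\|_{\nabla^2\Psi(w)^{-1}}\le KB$.

Take $\phi(w)=\|w\|_2^2$. Corollary 4 applies with $d=K$, $G=B$, $\Delta=B^2$, $\alpha^2=\eta$ and $\beta^2=2\gamma K^2B^2$. Use it on the two grids of the system with

$$\eta=\frac B{\sqrt{MT}},\qquad\frac1\gamma=KB\max\Big\{256M\tau,\sqrt{\frac T{\nu\ln T}}\Big\}.$$

The leftover rounds cost at most $2BM\tau$, and the bound follows. ∎

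**Proof of Theorem 9.** Let $\Lambda=\lceil\ln N\rceil$. By Corollary 2, it suffices to obtain regret $4n/k$ on a $(\Gamma,1,r)$-grid with $r=\Lambda k^2$.

We combine minimax duality with an information argument, following Russo and Van Roy (2016) and Bubeck et al. (2015). Both players have finitely many deterministic strategies. We may therefore assume that the comparator $a^\star$ and the adversary's strategy are drawn from a known joint distribution.

Fix a round $t$, and condition on the actions and signals of earlier phases. Let $Y$ collect the actions and signals of the earlier rounds of the current phase, which the learner does not use. Let $\bar\mu$ be the law of the outcome of round $t$. Write $\mu^a$, $\mu^y$ and $\mu^{a,y}$ for its law given $a^\star=a$, given $Y=y$, and given both. These laws depend only on how earlier rounds are played.

The learner samples independently from the distribution $p$ that (4) provides for $\bar\mu$ and $\lambda=\Gamma k$.

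For each $a$, put $\rho(y)=\min\{\mathbb P(y),\mathbb P(y\mid a)\}$ and

$$\tilde\mu^a=\sum_y\Big[\rho(y)\,\mu^{a,y}+\big(\mathbb P(y)-\rho(y)\big)\mu^y\Big].$$

This distribution has two properties.

- It shares the component $\sum_y\rho(y)\mu^{a,y}$ with $\mu^a$. Hence $\mathrm{TV}(\tilde\mu^a,\mu^a)\le\mathrm{TV}(\mathbb P_{Y\mid a},\mathbb P_Y)$.
- Since $\bar\mu=\sum_y\mathbb P(y)\mu^y$, joint convexity gives, for every action $a'$,
$$\mathrm{KL}(P_{a',\tilde\mu^a}\|P_{a',\bar\mu})\le\sum_y\mathbb P(y\mid a)\,\mathrm{KL}(P_{a',\mu^{a,y}}\|P_{a',\mu^y}).$$

Apply (4) to $\tilde\mu^a$ and the comparator $a$, average over $a$, and use Pinsker's inequality. The expected regret of round $t$ is at most

$$\frac\Gamma\lambda+\lambda\,I(a^\star;O_t\mid Y)+\sqrt{2\,I(a^\star;Y)},$$

where $O_t$ is the action and signal of round $t$.

Let $I_j$ be the mutual information between $a^\star$ and phase $j$, given the earlier phases. By the chain rule, $\sum_jI_j\le\Lambda$. Jensen's inequality bounds the total regret by

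$$\frac{n\Gamma}\lambda+\lambda\sum_jI_j+\Gamma\sum_j\sqrt{2I_j}\le\frac nk+\Gamma k\Lambda+\Gamma\sqrt{2r\Lambda}=(2+\sqrt2)\frac nk.$$

It remains to treat linear bandits. We may assume that the actions span $\mathbb R^K$, so the admissible loss vectors form a polytope. Let the learner replace each observed loss by a Bernoulli variable with that mean. A loss vector is then equivalent to a random vertex of the polytope, which makes the game finite.

To verify (4), we use the log-determinant rule of Foster et al. (2020). Let $\Sigma_p=\mathbb E_{a\sim p}aa^\top$, and let $p$ maximize $\frac1{4\lambda}\ln\det\Sigma_p-\mathbb E_{a\sim p}\ell(a,\bar\mu)$. First-order optimality gives

$$\mathbb E_{a\sim p}\ell(a,\bar\mu)-\ell(a^\star,\bar\mu)\le\frac{K-\|a^\star\|_{\Sigma_p^{-1}}^2}{4\lambda}.$$

Let $\delta$ be the difference between the mean loss vectors under $\mu$ and $\bar\mu$. Replacing $\bar\mu$ by $\mu$ increases the left side by at most

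$$\|\delta\|_{\Sigma_p}\big(1+\|a^\star\|_{\Sigma_p^{-1}}\big)\le2\lambda\|\delta\|_{\Sigma_p}^2+\frac{1+\|a^\star\|_{\Sigma_p^{-1}}^2}{4\lambda}.$$

By Pinsker's inequality, $2\|\delta\|_{\Sigma_p}^2\le\mathbb E_{a\sim p}\mathrm{KL}(P_{a,\mu}\|P_{a,\bar\mu})$. Since $(K+1)/4\le K$, condition (4) holds with $\Gamma=K$. ∎
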